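\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\bm{p}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{A short solution of the two state Markov model on tripod trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-state Markov model on three taxa is a basic building block of
phylogenetic inference. Klaere and Liebscher determined the leaf distributions
that identify its parameters, gave the parameters in closed form, and decided
when they are probabilities.

We give a short, self-contained proof of these results. Each leaf is centred and
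then multiplied by the covariance of the other two. The injectivity of a linear
map between two-dimensional spaces then shows that the three edges carry the
same rescaled parameters, and that these are the roots of one quadratic
polynomial.

Existence, uniqueness and the closed form follow together, without elimination,
matching of signs or any theorem on tensor decompositions. The degenerate
distributions are covered as well.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A phylogenetic model explains the characters observed at a set of taxa by a
Markov process that runs along a tree. The ancestral states are hidden, so the
process has to be recovered from the joint distribution at the leaves. One would
like to know which distributions admit such an explanation, and whether the
explanation is unique.

This work concerns the case of two states and three taxa. Its complete solution
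is the main result of Klaere and Liebscher \cite[Theorems 6 and 7]{KL}. They show
that, if two explicit polynomials in the leaf distribution are non-zero, the
model equations have exactly one complex solution up to renaming the hidden
states. They also give this solution in closed form and characterise, by nine
inequalities, the distributions whose solution is unique and consists of
probabilities.

The problem goes back to the latent structure analysis of Lazarsfeld and Henry
\cite{LH} and to Pearl and Tarsi \cite{PT}, who treated the generic stochastic
case. Chang \cite{Chang} proved identifiability for any number of states by
diagonalising matrices of joint probabilities.

Several proofs are available for two states. The one in \cite{KL} eliminates the
unknowns one at a time. A shorter route writes the central moments as products
of parameters and inverts these products; see Settimi and Smith \cite{SS},
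Zwiernik and Smith \cite{ZS11,ZS12}, and \cite[Section 6]{KL}. Allman et al.\
\cite{ART,ARSZ} start from Cayley's hyperdeterminant and the classification of
$2\times2\times2$ tensors \cite{dSL}.

Our approach is to make the equations symmetric before solving them. After a
rescaling, the mixed moments of the leaves depend only on the number of leaves
involved. A dimension argument then replaces the seven model equations by one
quadratic and one linear equation (Lemma \ref{lem:key}). This step is where the
simplification lies. Symmetrising the observed variables is a known device in
the estimation of mixtures \cite{AGHKT,GMRS}, but we have not seen it used in
this form to solve the tripod equations. For the signs of the transition
parameters we follow the argument of \cite{ARSZ}, which we give in full. No
result from the literature is assumed.

We proceed as follows. Section \ref{sec:model} fixes the model, and Section
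\ref{sec:general} collects three elementary properties of it. In Section
\ref{sec:solve} we solve the equations and illustrate each case by an example.
Section \ref{sec:earlier} compares the argument with earlier ones. All proofs
are collected in \ref{app:proofs}.

\section{The Markov model on a tripod tree}\label{sec:model}

The tripod tree consists of a hidden root joined to three leaves
$\alpha,\beta,\gamma$. Throughout, $i,j,k$ stand for these three leaves in an
arbitrary order. Leaf $i$ carries a random variable $X_i$ with values in
$\{0,1\}$. We call the joint law $\p=(p_{000},p_{001},\dots,p_{111})$ of
$(X_\alpha,X_\beta,X_\gamma)$ a \emph{triplet distribution}.

A \emph{parameter set} consists of root weights $q_0,q_1\in\C$ with $q_0+q_1=1$
and of three complex matrices $\bm{M}^i=(M^i_{za})_{z,a\in\{0,1\}}$ whose rows
sum to one. It is a \emph{solution} for $\p$ if it satisfies the \emph{tripod
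equations}
\begin{equation}\label{eq:tripod}
p_{abc}=\sum_{z\in\{0,1\}}q_zM^\alpha_{za}M^\beta_{zb}M^\gamma_{zc},
\qquad a,b,c\in\{0,1\}.
\end{equation}
The \emph{root flip} $z\mapsto1-z$ turns solutions into solutions.

We use the terminology of \cite{KL}. The distribution $\p$ is \emph{tree
decomposable} if it has a solution, and \emph{algebraically identifiable} if it
has exactly one up to the root flip. It is \emph{stochastically identifiable}
if, in addition, all entries of this solution lie in $[0,1]$.

\section{General properties of the tripod equations}\label{sec:general}

\subsection{Statistics of the leaves}

We need the means, the pairwise covariances and the three-way covariance,
\begin{gather*}
\eps_i:=\E X_i,\qquad \tau_{ij}:=\E[(X_i-\eps_i)(X_j-\eps_j)],\\
t:=\tau_{\alpha\beta\gamma}:=
\E[(X_\alpha-\eps_\alpha)(X_\beta-\eps_\beta)(X_\gamma-\eps_\gamma)],
\end{gather*}
together with the abbreviations
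\[
D:=\tau_{\alpha\beta}\tau_{\alpha\gamma}\tau_{\beta\gamma},
\qquad \chi:=t^2+4D.
\]
An index $\Sigma$ indicates summation over the states of a leaf. The
unnormalised covariance of $X_\alpha$ and $X_\beta$ given $X_\gamma=c$ is
\[
\tau_{\alpha\beta|c}:=p_{11c}\,p_{\Sigma\Sigma c}-p_{1\Sigma c}\,p_{\Sigma1c},
\]
and $\tau_{jk|a}$ is defined in the same way for the condition $X_i=a$.

A \emph{flip at leaf} $i$ replaces $X_i$ by $1-X_i$. It negates $X_i-\eps_i$,
so it negates $\tau_{ij}$ and $\tau_{ik}$ and preserves $\tau_{jk}$. On
solutions it exchanges the two columns of $\bm{M}^i$. Hence it affects none of
the three notions defined in Section \ref{sec:model}.

\subsection{Properties of solutions}

Let $F$ be the two-dimensional space of complex functions of the root state
$z\in\{0,1\}$, with pointwise multiplication. Given a parameter set, we put
\[
\av{g}:=q_0g(0)+q_1g(1)\quad(g\in F),\qquad U_i(z):=M^i_{z1}-\eps_i.
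\]
Choosing a parameter set is the same as choosing $q_1\in\C$ and
$U_\alpha,U_\beta,U_\gamma\in F$. The first lemma is the usual passage to
central moments \cite{SS,ZS12}.

\begin{lemma}\label{lem:moments}
The tripod equations are equivalent to the seven equations
\begin{equation}\label{eq:moments}
\av{U_i}=0,\qquad \av{U_iU_j}=\tau_{ij},\qquad \av{U_\alpha U_\beta U_\gamma}=t.
\end{equation}
\end{lemma}

The second lemma settles the case of a vanishing covariance; compare
\cite[Lemma 2 and Proposition 9]{KL}.

\begin{lemma}\label{lem:zero}
Let $D=0$. Then $\p$ is tree decomposable if and only if $t=0$ and at least two
pairwise covariances vanish. In that case it has infinitely many solutions.
\end{lemma}

The third lemma relates the conditional covariances to the parameters; compare
\cite[Section 6]{KL} and \cite[Equation (14)]{ARSZ}.

\begin{lemma}\label{lem:cond}
Every solution satisfies $\tau_{jk|a}=M^i_{0a}M^i_{1a}\,\tau_{jk}$ for
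$a\in\{0,1\}$.
\end{lemma}

\section{Solving the tripod equations by rescaling}\label{sec:solve}

\subsection{The algebraic solution}

Suppose that $D\ne0$. We multiply each $U_i$ by the covariance of the two other
leaves,
\[
R_i:=\tau_{jk}U_i.
\]
The three factors are non-zero and their product is $D$. So \eqref{eq:moments}
is equivalent to
\begin{equation}\label{eq:scaled}
\av{R_i}=0,\qquad \av{R_iR_j}=D,\qquad \av{R_\alpha R_\beta R_\gamma}=tD.
\end{equation}
These equations no longer distinguish between the leaves. The next lemma shows
that their solutions do not either.

\begin{lemma}\label{lem:key}
Let $D\ne0$. A parameter set is a solution if and only if
$R_\alpha,R_\beta,R_\gamma$ are one and the same function $R$, and
\begin{equation}\label{eq:key}
R^2=tR+D,\qquad \av{R}=0.
\end{equation}
\end{lemma}

Thus the values of $R$ are roots of $x^2-tx-D$, a polynomial with discriminant
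$\chi$, and the weights have to be chosen so that $R$ has mean zero. Writing
this out gives the first half of the main result.

\begin{theorem}[{\cite[Theorem 6]{KL}}]\label{thm:alg}
Every triplet distribution with $D\ne0$ and $\chi\ne0$ is algebraically
identifiable. Its two solutions are
\begin{equation}\label{eq:sol}
q_1=\frac12-\frac{t}{2\sqrt\chi},\qquad
M^i_{01}=\eps_i+\frac{t-\sqrt\chi}{2\tau_{jk}},\qquad
M^i_{11}=\eps_i+\frac{t+\sqrt\chi}{2\tau_{jk}},
\end{equation}
one for each choice of the complex square root $\sqrt\chi$.
\end{theorem}

\begin{example}
Take $\p=(6,6,2,2,1,1,4,5)/27$ from \cite[Example 2]{KL}. Here
\[
(\eps_\alpha,\eps_\beta,\eps_\gamma)=\frac{(11,13,14)}{27},\quad
(\tau_{\beta\gamma},\tau_{\alpha\gamma},\tau_{\alpha\beta})
=\frac{(7,8,100)}{27^2},\quad t=\frac{62}{27^3}.
\]
The roots are $R(0)=-50/27^3$ and $R(1)=112/27^3$, and their mean vanishes for
$q_1=25/81$. From $M^i_{z1}=\eps_i+R(z)/\tau_{jk}$ we read off the pairs
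$(M^i_{01},M^i_{11})$. They are $(1/7,1)$ for $\alpha$, $(1/4,1)$ for $\beta$
and $(1/2,14/25)$ for $\gamma$.
\end{example}

\subsection{Stochastic solutions}

If the parameters are probabilities, then $D=\av{R^2}$ is a variance and cannot
be negative. By Lemma \ref{lem:cond}, the conditional covariances detect whether
a column of $\bm{M}^i$ has entries of opposite signs. These two observations
lead to the second half of the main result.

\begin{theorem}[{\cite[Theorem 7]{KL}}]\label{thm:stoch}
Stochastic identifiability of a triplet distribution is equivalent to the
existence of leaf flips after which
\begin{equation}\label{eq:ineq}
\tau_{jk}>0,\qquad \tau_{jk|0}\ge0,\qquad \tau_{jk|1}\ge0
\end{equation}
for each of the three pairs $\{j,k\}$ of leaves.
\end{theorem}

The theorem has no genericity assumption. In particular, $\p$ and the matrices
$\bm{M}^i$ may have zero entries.

\begin{example}
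For $\p=(68,0,20,12,20,12,17,51)/200$ from \cite[Example 3]{KL} we have
$\tau_{\alpha\beta}=9/100$, $\tau_{\alpha\gamma}=\tau_{\beta\gamma}=51/400$,
$t=0$ and $\eps_\gamma=3/8$. The roots $\mp153/4000$ give $M^\gamma_{01}=-1/20$
and $M^\gamma_{11}=4/5$. The negative entry shows up in
$\tau_{\alpha\beta|1}=-\frac1{20}\cdot\frac45\cdot\frac9{100}=-\frac9{2500}$.
\end{example}

\subsection{The non-identifiable distributions}

Lemmas \ref{lem:zero} and \ref{lem:key} are equivalences, so they also describe
the distributions that Theorem \ref{thm:alg} leaves out. The second statement
below is \cite[Proposition 8]{KL}.

\begin{coro}\label{coro:rest}
The condition $D\chi\ne0$ is necessary as well as sufficient for algebraic
identifiability. If $D\ne0$ and $\chi=0$, there is no solution at all.
\end{coro}

\begin{example}
For $\p=(16,5,8,15,14,5,2,15)/80$ from \cite[Example 5]{KL} the polynomial
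$x^2-tx-D$ equals $(x-1/160)^2$. This forces $R$ to be the constant $1/160$,
whose mean is not zero for any weights.
\end{example}

We close with two distributions for which $D=0$.

\begin{example}
The distribution $(1,0,0,1,0,1,1,0)/4$ has three vanishing covariances and
$t=-1/8$. By Lemma \ref{lem:zero} it has no solution. Thus the hypothesis $t=0$
has to be added to \cite[Proposition 9]{KL}, in agreement with
\cite[Lemma 2]{KL}.

Under $(1,0,0,1,1,0,0,1)/4$ we have $X_\beta=X_\gamma$, and $X_\alpha$ is
independent of both. In a solution consisting of probabilities the root state
must be $X_\beta$ or $1-X_\beta$, which determines all parameters. Yet Lemma
\ref{lem:zero} provides infinitely many other solutions. So it matters in
Theorem \ref{thm:stoch} that uniqueness refers to all solutions, as it does in
\cite{KL}.
\end{example}

\section{The connection with earlier proofs}\label{sec:earlier}

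The shortest earlier derivation of \eqref{eq:sol} that we know rests on the
product formulas
\[
\tau_{ij}=q_0q_1d_id_j,\qquad t=q_0q_1(q_0-q_1)d_\alpha d_\beta d_\gamma,
\qquad\text{where } d_i=M^i_{11}-M^i_{01};
\]
see \cite[Section 1]{ZS12}, \cite[Proposition 2.5]{ZS11} and
\cite[Section 6]{KL}. One establishes these formulas, combines them into
$\chi=(q_0q_1d_\alpha d_\beta d_\gamma)^2$, and solves for $d_i^2$ and
$(q_0-q_1)^2$. One then selects compatible signs and substitutes back to obtain
existence. Lemma \ref{lem:key} takes the place of all these steps. The third
moment is never expanded in the parameters, and $\chi$ does not have to be
found, since it is the discriminant of \eqref{eq:key}. There are no signs to
match, because the three edges share the function $R$. Existence is checked by
averaging the quadratic equation, before any square root is taken.

In \cite[Section 3]{ART} and \cite[Section 2]{ARSZ} the existence of a
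decomposition comes from the classification of tensors with non-zero
hyperdeterminant \cite{dSL}, and \cite{ART} takes uniqueness from \cite{Chang}.
To reach Theorem \ref{thm:alg} in this way, one must also identify $\chi$ with
the hyperdeterminant, normalise the factors and compute them. None of this is
needed here. Those papers do, however, treat more general models than ours. The
step from Lemma \ref{lem:cond} to the non-negativity of $\bm{M}^i$ is taken from
the proof of \cite[Proposition 2.2]{ARSZ}. It avoids the squaring of
inequalities in \cite{KL}.

Two further ideas behind Lemma \ref{lem:key} are due to others. Anandkumar et
al.\ \cite[Section 3.3]{AGHKT} use pairwise moments to transform three
conditionally independent vectors so that their conditional means agree. Our
rescaling is a centred, scalar version of this transformation, which we apply to
distributions not yet known to come from the model. Moreover, $x^2-tx-D$ is the
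polynomial that Prony's classical method assigns to the moment sequence
$1,0,D,tD$. Gordon et al.\ \cite{GMRS} reduce the identification of mixtures of
product distributions to that method.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
For $f:\{0,1\}\to\C$ write $(\bm{M}^if)(z)=\sum_aM^i_{za}f(a)$. The tripod
equations state that
\[
\E\big[f_\alpha(X_\alpha)f_\beta(X_\beta)f_\gamma(X_\gamma)\big]
=\big\langle(\bm{M}^\alpha f_\alpha)(\bm{M}^\beta f_\beta)
(\bm{M}^\gamma f_\gamma)\big\rangle
\]
whenever each $f_i$ is the indicator function of a state. Both sides are linear
in each $f_i$, so we may use the basis $1,\ a\mapsto a-\eps_i$ instead. The
matrix $\bm{M}^i$ maps this basis to $1,\ U_i$. The eight choices give $1=1$ and
\eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zero}]
Take a solution, and let $\tau_{\alpha\beta}=0$, say. Put $s=q_1U_\alpha(1)$.
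Since $\av{U_\alpha}=0$, we have $\av{U_\alpha g}=s\,(g(1)-g(0))$ for all
$g\in F$. The choice $g=U_\beta$ shows that $s=0$ or that $U_\beta$ is constant.
In the first case \eqref{eq:moments} gives $\tau_{\alpha\gamma}=t=0$. In the
second case $U_\beta=\av{U_\beta}=0$, and so $\tau_{\beta\gamma}=t=0$.

Conversely, let $\tau_{\alpha\beta}=\tau_{\alpha\gamma}=t=0$, say. For any
$q_1\notin\{0,1\}$ put
\[
U_\alpha=0,\qquad U_\beta(z)=z-q_1,\qquad
U_\gamma=\frac{\tau_{\beta\gamma}}{q_0q_1}\,U_\beta.
\]
Then \eqref{eq:moments} holds, because $\av{U_\beta}=0$ and
$\av{U_\beta^2}=q_0q_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
By symmetry let $i=\gamma$. Put $M^\gamma_{z\Sigma}=1$. For
$c\in\{0,1,\Sigma\}$, summing \eqref{eq:tripod} gives
\[
\begin{pmatrix}p_{\Sigma\Sigma c}&p_{\Sigma1c}\\
p_{1\Sigma c}&p_{11c}\end{pmatrix}
=\begin{pmatrix}1&1\\ M^\alpha_{01}&M^\alpha_{11}\end{pmatrix}
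\begin{pmatrix}q_0M^\gamma_{0c}&0\\ 0&q_1M^\gamma_{1c}\end{pmatrix}
\begin{pmatrix}1&M^\beta_{01}\\ 1&M^\beta_{11}\end{pmatrix}.
\]
Hence the determinant on the left is $M^\gamma_{0c}M^\gamma_{1c}$ times a number
that does not depend on $c$. The case $c=\Sigma$ shows that this number is
$\tau_{\alpha\beta}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
By Lemma \ref{lem:moments}, the solutions are the parameter sets that satisfy
\eqref{eq:scaled}. Assume \eqref{eq:scaled} and fix a leaf $k$. The linear map
$F\to\C^2$, $g\mapsto(\av{g},\av{gR_k})$, sends
\[
1\mapsto(1,0),\qquad R_i\mapsto(0,D),\qquad R_j\mapsto(0,D),\qquad
R_iR_j\mapsto(D,tD).
\]
It is onto because $D\ne0$, and therefore injective because $\dim F=2$. Hence
$R_i=R_j$ and $R_iR_j=tR_i+D$. As $k$ was arbitrary, the three functions
coincide and satisfy \eqref{eq:key}.

Conversely, \eqref{eq:key} gives $\av{R^2}=t\av{R}+D=D$ and
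$\av{R^3}=t\av{R^2}+D\av{R}=tD$. Together with $\av{R}=0$, this is
\eqref{eq:scaled} for $R_\alpha=R_\beta=R_\gamma=R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
By Lemma \ref{lem:key}, the solutions correspond bijectively to the pairs
$(q_1,R)$ that satisfy \eqref{eq:key}, through $M^i_{z1}=\eps_i+R(z)/\tau_{jk}$.
Such an $R$ is not constant, since $R=\av{R}=0$ would give $D=0$. So its values
are two different roots of $x^2-tx-D$, that is,
\[
R(0)=\frac{t-\sqrt\chi}{2},\qquad R(1)=\frac{t+\sqrt\chi}{2}
\]
for one of the two choices of $\sqrt\chi$. For either choice, the remaining
condition $0=\av{R}=R(0)+q_1\sqrt\chi$ holds for exactly one $q_1$, namely that
of \eqref{eq:sol}. Changing the sign of $\sqrt\chi$ in \eqref{eq:sol} is the
root flip.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
Recall that leaf flips do not affect stochastic identifiability.

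Let $\p$ be stochastically identifiable. Then $D\ne0$ by Lemma \ref{lem:zero},
and $D=\av{R^2}\ge0$ by Lemma \ref{lem:key}. So either no pairwise covariance is
negative or exactly two are. In the latter case we flip the leaf that these two
have in common. Now all $\tau_{jk}$ are positive, and Lemma \ref{lem:cond} gives
$\tau_{jk|a}\ge0$.

Conversely, assume \eqref{eq:ineq}. Then $D>0$ and $\chi>t^2$. By Theorem
\ref{thm:alg}, $\p$ is algebraically identifiable, its parameters are real, and
$0<q_1<1$. Lemma \ref{lem:cond} gives $M^i_{0a}M^i_{1a}\ge0$. If one of these
two factors were negative, the other would be at most zero, and we would get
\[
\Pr[X_i=a]=q_0M^i_{0a}+q_1M^i_{1a}<0.
\]
So all entries of $\bm{M}^i$ are non-negative. As its rows sum to one, they lie
in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:rest}]
Sufficiency is Theorem \ref{thm:alg}. If $D=0$, there is no solution or there
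are infinitely many, by Lemma \ref{lem:zero}. If $D\ne0$ and $\chi=0$, then
$t\ne0$. The first equation in \eqref{eq:key} forces $R=t/2$, which contradicts
the second.
\end{proof}

\begin{thebibliography}{12}

\bibitem{KL}
S.~Klaere and V.~Liebscher.
An algebraic analysis of the two state Markov model on tripod trees.
\emph{Math. Biosci.}, 237:38--48, 2012.
Statements are quoted from the preprint arXiv:1012.0062.

\bibitem{LH}
P.~F. Lazarsfeld and N.~W. Henry.
\emph{Latent Structure Analysis}. Houghton Mifflin, 1968.

\bibitem{PT}
J.~Pearl and M.~Tarsi.
Structuring causal trees.
\emph{J. Complexity}, 2:60--77, 1986.

\bibitem{Chang}
J.~T. Chang.
Full reconstruction of Markov models on evolutionary trees: identifiability and
consistency.
\emph{Math. Biosci.}, 137:51--73, 1996.

\bibitem{SS}
R.~Settimi and J.~Q. Smith.
Geometry, moments and conditional independence trees with hidden variables.
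\emph{Ann. Stat.}, 28:1179--1205, 2000.

\bibitem{ZS11}
P.~Zwiernik and J.~Q. Smith.
Implicit inequality constraints in a binary tree model.
\emph{Electron. J. Stat.}, 5:1276--1312, 2011. arXiv:0904.1980.

\bibitem{ZS12}
P.~Zwiernik and J.~Q. Smith.
Tree cumulants and the geometry of binary tree models.
\emph{Bernoulli}, 18:290--321, 2012. arXiv:1004.4360.

\bibitem{ART}
E.~S. Allman, J.~A. Rhodes, and A.~Taylor.
A semialgebraic description of the general Markov model on phylogenetic trees.
\emph{SIAM J. Discrete Math.}, 28:736--755, 2014. arXiv:1212.1200.

\bibitem{ARSZ}
E.~S. Allman, J.~A. Rhodes, B.~Sturmfels, and P.~Zwiernik.
Tensors of nonnegative rank two.
\emph{Linear Algebra Appl.}, 473:37--53, 2015. arXiv:1305.0539.

\bibitem{dSL}
V.~de~Silva and L.-H. Lim.
Tensor rank and the ill-posedness of the best low-rank approximation problem.
\emph{SIAM J. Matrix Anal. Appl.}, 30:1084--1127, 2008.

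\bibitem{AGHKT}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky.
Tensor decompositions for learning latent variable models.
\emph{J. Mach. Learn. Res.}, 15:2773--2832, 2014. arXiv:1210.7559.

\bibitem{GMRS}
S.~L. Gordon, B.~Mazaheri, Y.~Rabani, and L.~J. Schulman.
Source identification for mixtures of product distributions.
In \emph{Proceedings of the 34th Conference on Learning Theory}, 2021.
arXiv:2012.14540.

\end{thebibliography}
\end{document}
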